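\documentclass[reprint,onecolumn,aip,jcp]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\obs}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Sampling an expanded ensemble without knowing its free energies: sharp relaxation rate and variance bounds for repelling replicas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Expanded ensemble simulations require a biasing potential close to the free energy, which is itself the unknown. We show that this potential need not be learned. Several replicas are propagated, each biased by a multiple of the logarithm of the current occupation numbers of the others. The resulting Markov process is reversible and samples every subensemble exactly. Assume that the external parameter takes $J$ values, that the dynamics at fixed parameter is reversible, and that the free energy is known to vary by at most $R\ge1$. We prove that $O(\eps^{-6}JR\ln J)$ replicas suffice to match the exactly biased simulation up to a factor $1\pm\eps$, whatever the barriers and the dimension of the system. The comparison covers the spectral gap on permutation-invariant observables and, per unit of total simulated time, the asymptotic variance of every ratio estimator. We identify the gap up to the same factor. It can be arbitrarily larger than the gap obtained with the exact bias. Conversely, consider samplers whose replicas interact in equilibrium only through their occupation numbers, replica exchange included. Such a sampler needs order $JR$ replicas to keep a nearly flat histogram and match the ideal gap within a constant factor on all systems. These results concern equilibrium rates. Our bound on the initial transient loses a polynomial factor.
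\end{abstract}

\maketitle

\section{Introduction}

A molecular simulation yields reliable averages only if its trajectory visits all the regions that contribute to them. Expanded ensemble methods\cite{lyubartsev,marinari} assist this exploration by turning an external parameter $\lambda$, such as an inverse temperature or the center of a restraint, into a dynamical variable. Their weak point is the biasing potential $a(\lambda)$. The subensemble $\lambda$ is visited with probability proportional to $\exp[a(\lambda)-A(\lambda)]$, where $A$ is the free energy. The method therefore works as intended only when the answer is already known to within a few thermal units.

A first remedy is to learn the bias from the past of the trajectory. This is done in the Wang--Landau,\cite{wanglandau} adaptive biasing force,\cite{darve} well-tempered\cite{barducci} and partial biasing\cite{fort} methods. Almost sure convergence and asymptotic variances have been established for several of these schemes.\cite{fort,tan,elm} Exponential rates have been obtained for mean-field idealizations involving infinitely many replicas.\cite{lrs,lm,llm} A second remedy is replica exchange,\cite{hukushima} in which the free energies cancel because the number of replicas at each $\lambda$ never changes. Zheng\cite{zheng} showed that rapid mixing of replica exchange implies rapid mixing of the ideally biased expanded ensemble. Lower bounds on the gap of replica exchange are available under structural assumptions on the system.\cite{woodard,rudzis}

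Ath\`enes and Terrier\cite{at} studied what should be done once the bias has been learned and frozen. Using the law of total variance, they showed that conditioning on the configurations improves the usual estimators for independent samples. Their simulations propagate several replicas under a common bias, and they name partial biasing as the next question. We combine these three ingredients to address the step that their analysis takes for granted. Can a fixed Markov process that does not know $A$ perform as well as the simulation biased by $A$ itself?

The answer is affirmative when $\lambda$ takes finitely many values and the dynamics is reversible. Each replica is biased by $-(\theta-1)\ln(1+m_\lambda)$, where $m_\lambda$ counts the other replicas currently at $\lambda$. For a number of replicas that does not depend on the dynamics, we determine the spectral gap on permutation-invariant observables up to a factor $1\pm\eps$ (Theorem~\ref{thm:main}). It is the gap of a single, correctly biased replica, except that one of the two terms in the law of total variance is divided by $\theta$. No mixing assumption is made at fixed $\lambda$. The asymptotic variances of all ratio estimators are also preserved. If $\lambda$ takes $J$ values and $A$ varies by at most $R\ge1$, then $O(JR\ln J)$ replicas suffice at fixed $\eps$. This number is optimal up to the logarithm among samplers with nearly flat histograms whose replicas interact through occupation numbers (Theorem~\ref{thm:lower}). The same argument shows that replica exchange can lose an unbounded factor for any fixed number of replicas.

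A logarithmic penalty on occupation is not new. It is applied to the past trajectory in well-tempered methods\cite{barducci,fort} and self-repellent walks.\cite{doshi} The closest work is that of Leli\`evre, Lin and Monmarch\'e,\cite{llm} who apply it to the current law of a reaction coordinate and prove exponential convergence of the mean-field equation. Our results concern finitely many replicas and compare them directly with the frozen bias. General gap estimates for particles with convex interactions\cite{wang,chewi} require a uniform inequality for all the one-particle measures that the interaction can produce. Here those measures include very wrong biases, and controlling them is the main difficulty. For this we use the Lyapunov method of Bakry \emph{et al.}\cite{bbcg} and a coupling estimate of a type known for zero-range processes.\cite{chen,bcdp,hermon}

Section~\ref{sec:replicas} defines the process and its estimators. Section~\ref{sec:rate} states and proves the main theorem, and Section~\ref{sec:assessment} assesses the gain and the number of replicas. Two lemmas on the occupation numbers are proved in the appendices.

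\section{Replicas in an expanded ensemble}
\label{sec:replicas}

\subsection{Preliminary definitions}

The external parameter, or \emph{label}, ranges over a set $\Lambda$ with $J\ge2$ elements. The configuration $q$ ranges over a $\sigma$-finite measure space $(\mathcal Q,dq)$. Given a reduced potential $U(\lambda,q)\in(-\infty,+\infty]$, let
\begin{equation*}
A(\lambda)=-\ln\int e^{-U(\lambda,q)}dq,\qquad \pi_\lambda(q)=e^{A(\lambda)-U(\lambda,q)},
\end{equation*}
and assume that $A$ is finite. For positive weights $s=(s_\lambda)$, put $p_s(\lambda,q)=s_\lambda\pi_\lambda(q)$. A biasing potential $a$ produces weights proportional to $e^{a-A}$. The exact bias $a=A$ produces the uniform weights $u_\lambda=1/J$. Expectation in the unbiased ensemble $a=0$ is written $\E_0$.

At label $\lambda$, the configuration follows any continuous-time Markov process that is reversible for $\pi_\lambda$, with Dirichlet form $\En_\lambda$. Metropolis and overdamped Langevin dynamics are examples. At rate $\rho$, the label is redrawn from its conditional probability
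\begin{equation*}
\pi^\lambda_a(q)=\frac{e^{a(\lambda)-U(\lambda,q)}}{\sum_\mu e^{a(\mu)-U(\mu,q)}}.
\end{equation*}
The Dirichlet form of this process with respect to $p_s$ is
\begin{equation}\label{eq:D}
\D_s(\varphi)=\sum_\lambda s_\lambda\En_\lambda\big(\varphi(\lambda,\cdot)\big)+\rho\int\min_{t\in\mathbb R}\sum_\lambda s_\lambda\pi_\lambda(q)\big(\varphi(\lambda,q)-t\big)^2dq .
\end{equation}
We use only one property of these forms, namely that for every $\alpha>0$
\begin{equation}\label{eq:mono}
\alpha s\le s'\quad\Longrightarrow\quad\alpha\D_s\le\D_{s'} .
\end{equation}
Everything below thus applies equally to Metropolis moves of the label with symmetric proposals. Their contribution to the form is a nonnegative combination of the terms $\int\min(s_\lambda\pi_\lambda,s_\mu\pi_\mu)(\varphi(\lambda,q)-\varphi(\mu,q))^2dq$.

We also allow the \emph{conditioned dynamics} $\rho=\infty$, in which labels are integrated out.\cite{at,martinsson} It is defined by restricting all Dirichlet forms to functions of the configurations alone.

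Let $w$ be a positive probability vector and set $\bar\varphi(\lambda)=\pi_\lambda(\varphi(\lambda,\cdot))$. For $\theta\ge1$, define
\begin{equation}\label{eq:V}
\V_\theta(\varphi)=\sum_\lambda w_\lambda\Var_{\pi_\lambda}\varphi+\frac1\theta\Var_w\bar\varphi,
\qquad
\gamma_\theta(w)=\inf_{\V_\theta(\varphi)>0}\frac{\D_w(\varphi)}{\V_\theta(\varphi)} .
\end{equation}
By the law of total variance, $\V_1$ is the variance under $p_w$. Hence $\gamma_1(w)$ is the spectral gap of the frozen simulation with weights $w$. Dropping the last term of $\V_\theta$ defines $\gamma_\infty(w)$, which is at least the smallest of the gaps of the $\En_\lambda$. It follows from~\eqref{eq:V} that
\begin{equation}\label{eq:gammas}
\gamma_1\le\gamma_\theta\le\gamma_\infty,\qquad \frac1{\gamma_\theta}\le\frac1{\gamma_\infty}+\frac1{\theta\gamma_1}.
\end{equation}

\subsection{Repelling replicas}

Fix $\theta\ge1$ and put $\kappa=\theta-1$. Consider $K$ replicas $x_i=(\lambda_i,q_i)$. Let $n_\lambda$ be the number of them with label $\lambda$, and let $n^{(i)}_\lambda$ be the same count with replica $i$ left out. Replica $i$ follows the dynamics above with the instantaneous bias
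\begin{equation}\label{eq:bias}
a^{(i)}(\lambda)=-\kappa\ln\big(1+n^{(i)}_\lambda\big).
\end{equation}
This rule involves neither $A$ nor the past of the simulation. Define the probability density
\begin{equation}\label{eq:nu}
\nu(x_1,\dots,x_K)\propto\prod_\lambda(n_\lambda!)^{-\kappa}\prod_{i=1}^Ke^{-U(x_i)} .
\end{equation}
Under $\nu$, the law of $x_i$ given the other replicas is proportional to $e^{a^{(i)}-U}$. The process is therefore reversible for $\nu$. Its Dirichlet form $\D^K$ is the sum over $i$ of the expected form~\eqref{eq:D} of replica $i$, taken with its conditional weights. From now on, $\E$, $\Prob$ and $\Var$ without a subscript refer to $\nu$.

Given the labels, the configurations are independent with laws exactly $\pi_{\lambda_i}$. The occupation numbers have the law
\begin{equation}\label{eq:P}
P(n)=\frac1{\mathcal Z}\prod_\lambda\Big(\frac{N_\lambda^{n_\lambda}}{n_\lambda!}\Big)^{\theta},
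\qquad N_\lambda=Kw_\lambda,\qquad w_\lambda=\frac{e^{-A(\lambda)/\theta}}{\sum_\mu e^{-A(\mu)/\theta}},
\end{equation}
which is a power of a multinomial law. The vector $w$ is the histogram produced by the partial bias $(1-1/\theta)A$. We keep this meaning of $w$ throughout Section~\ref{sec:rate}.

The numbering of the replicas carries no information. We therefore measure relaxation by
\begin{equation*}
\Gamma=\inf\big\{\D^K(f)/\Var f:\ f\text{ non-constant and invariant under permutations of the replicas}\big\},
\end{equation*}
the spectral gap of the unordered system.

\subsection{Estimating expectations and free energies}

For an observable $\obs$ that is square integrable under each $\pi_\lambda$, we remove the bias replica by replica:
\begin{equation}\label{eq:T}
T(\obs)=\sum_i\obs(x_i)\,e^{-a^{(i)}(\lambda_i)}=\sum_i\obs(x_i)\,n_{\lambda_i}^{\kappa}.
\end{equation}
Conditioning on the other replicas shows that $\E\,T(\obs)$ equals $\E_0\obs$ times a constant independent of $\obs$. Consequently, for every $K$,
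\begin{equation}\label{eq:ratio}
r:=\frac{\E_0\obs_1}{\E_0\obs_2}=\frac{\E\,T(\obs_1)}{\E\,T(\obs_2)}\qquad(\E_0\obs_2\neq0).
\end{equation}
The \emph{ratio estimator} replaces the last two expectations by time averages. Taking $\obs_1=\1_\lambda\obs$ and $\obs_2=\1_\lambda$ gives $\pi_\lambda(\obs)$. Taking two indicators gives $e^{A(\mu)-A(\lambda)}=\E n_\lambda^\theta/\E n_\mu^\theta$. Averaging the $i$th term of~\eqref{eq:T} over $\lambda_i$ preserves~\eqref{eq:ratio} and produces the adiabatic reweighting factors $e^{-a^{(i)}(\lambda)}\pi^\lambda_{a^{(i)}}(q_i)$ of Ref.~\onlinecite{at}.

To compare variances, set
\begin{equation*}
\ell(\psi)=\frac{\E_0[(\obs_1-r\obs_2)\psi]}{\E_0\obs_2},\qquad \Phi=\frac{T(\obs_1-r\obs_2)}{\E\,T(\obs_2)},
\end{equation*}
and
\begin{equation}\label{eq:sigmas}
\sigma^2(w)=2\sup_\psi\frac{\ell(\psi)^2}{\D_w(\psi)},\qquad
\sigma_K^2=2K\sup_f\frac{\E[\Phi f]^2}{\D^K(f)} .
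\end{equation}
Since $\Phi$ is permutation invariant, $f$ may be taken so too. For ergodic dynamics, the delta method and the variational formula of Kipnis and Varadhan\cite{kv} identify these quantities, when finite, as asymptotic variances. The first belongs to the ratio estimator in a frozen simulation with weights $w$. The second belongs to the ratio estimator for the replicas, and the factor $K$ charges for the time simulated by all of them. When $\rho=\infty$, both refer to the estimators conditioned on the configurations, so that $\sigma^2(w)$ is the variance of adiabatic reweighting.

\section{Conditioning and relaxation rate}
\label{sec:rate}

\subsection{Comparison with a frozen biasing potential}

\begin{theorem}\label{thm:main}
There is a universal constant $C_*$ with the following property. In the setting of Section~\ref{sec:replicas}, let $\eps\in(0,1)$, $\theta\ge1$ and
\begin{equation}\label{eq:K}
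K\min_\lambda w_\lambda\ \ge\ C_*\,\eps^{-5}\,\theta\ln J .
\end{equation}
Then:
\begin{itemize}
\item[(a)] $(1-\eps)\gamma_\theta(w)\le\Gamma\le(1+\eps)\gamma_\theta(w)$.
\item[(b)] $\sigma^2_K\le(1+\eps)\sigma^2(w)$ for every ratio estimator.
\item[(c)] With $\nu$-probability at least $1-\eps$, all the $n_\lambda$ are positive and $|\theta\ln(n_\mu/n_\lambda)-A(\lambda)+A(\mu)|\le\eps$ for all $\lambda,\mu$.
\end{itemize}
\end{theorem}

Condition~\eqref{eq:K} does not involve the dynamics, the overlaps between subensembles or the size of $\mathcal Q$. It can be met knowing only a bound on the range of the free energy.

\begin{corollary}\label{cor:flat}
Suppose that $\max A-\min A\le R$, that $\theta\ge\max(1,R/\eps)$ and that $K\ge3C_*\eps^{-5}\theta J\ln J$. Then
\begin{equation*}
\Gamma\ge(1-2\eps)\gamma_\theta(u)\ge(1-2\eps)\gamma_1(u),\qquad \Gamma\le e^{2\eps}\gamma_\theta(u),
\end{equation*}
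and $\sigma_K^2\le e^{2\eps}\sigma^2(u)$ for every ratio estimator.
\end{corollary}

\begin{proof}
With $\alpha=J\min w\ge e^{-\eps}$, we have $\alpha u\le w\le\alpha e^\eps u$. Hence~\eqref{eq:K} holds. Both $\D_w$ and $\V_\theta$ are nondecreasing and homogeneous in the weights, the latter because $\Var_w\bar\varphi=\min_t\sum_\lambda w_\lambda(\bar\varphi(\lambda)-t)^2$. Thus $e^{-\eps}\gamma_\theta(u)\le\gamma_\theta(w)\le e^{\eps}\gamma_\theta(u)$ and $\sigma^2(w)\le e^\eps\sigma^2(u)$. Theorem~\ref{thm:main} gives the result.
\end{proof}

If an approximate free energy is available, it can be subtracted from $U$. Then $R$ only has to bound the range of its error.

\subsection{Conditioning on the other replicas}

In the rest of this section and in the appendices, $C$ denotes universal constants. After rescaling $\eps$, it suffices to prove Theorem~\ref{thm:main} with $C\eps$ in place of $\eps$, assuming that
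\begin{equation}\label{eq:c}
\eps\le\frac1{10},\qquad c:=\frac{\theta}{\min_\lambda N_\lambda}\le\frac{\eps^5}{3\cdot10^5\ln J}.
\end{equation}
Put $\eta=\eps^2$. For occupation numbers $n$ with sum $K$, let
\begin{equation*}
z_\lambda=n_\lambda/N_\lambda,\qquad Z=\max_\lambda z_\lambda,\qquad d=\theta\big(Z-\min_\lambda z_\lambda\big).
\end{equation*}
Since $\sum_\lambda w_\lambda z_\lambda=1$, we have $\min z\le1\le Z$, $|z_\lambda-1|\le d/\theta$ and $Z^\theta\le e^d$.

The letter $m$ will denote occupation numbers with sum $K-1$. Put
\begin{equation*}
y_\lambda(m)=(m_\lambda+1)/N_\lambda,\qquad Y(m)=\max_\lambda y_\lambda(m),
\end{equation*}
and define $P^-(m)$ by formula~\eqref{eq:P}, with the same constant $\mathcal Z$. If $e_\lambda$ is the unit vector of label $\lambda$, then $P^-(m)=y_\lambda^\theta P(m+e_\lambda)$ for every $\lambda$. Therefore, for any function $G$,
\begin{equation}\label{eq:shift}
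\sum_mP^-(m)\,G(m+e_\lambda)=\E\big[z_\lambda^\theta\,G(n)\big].
\end{equation}
The probability that a given replica has label $\lambda$ while the others have occupation numbers $m$ is
\begin{equation}\label{eq:joint}
\frac{m_\lambda+1}{K}P(m+e_\lambda)=P^-(m)\,s_\lambda(m),\qquad s_\lambda(m):=w_\lambda y_\lambda^{-\kappa}.
\end{equation}

Let $f$ be permutation invariant. Write $f_x$ for $f$ viewed as a function of one replica, the other $K-1$ being fixed at $x$. Let $\E_m$ average over $x$ with occupation numbers $m$ and independent equilibrium configurations. By~\eqref{eq:joint}, and by~\eqref{eq:mono} applied to $s(m)\ge Y^{-\kappa}w$,
\begin{equation}\label{eq:DK}
\D^K(f)=K\sum_mP^-(m)\,\E_m\D_{s(m)}(f_x)\ \ge\ K\sum_mP^-(m)\,Y^{-\kappa}\,\E_m\D_w(f_x).
\end{equation}

The factor $Y^{-\kappa}$ can be exponentially small, but its effect is uneven. Consider the following form on functions of the occupation numbers:
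\begin{equation}\label{eq:B}
\B(G)=\frac K2\sum_mP^-(m)\,Y^{-\kappa}\sum_{\lambda,\mu}w_\lambda w_\mu\big(G(m+e_\lambda)-G(m+e_\mu)\big)^2 .
\end{equation}
It is the Dirichlet form of the $P$-reversible chain that jumps from $n$ to $n-e_\lambda+e_\mu$ at rate $N_\lambda b_\lambda(n)w_\mu$, where
\begin{equation*}
b_\lambda(n)=z_\lambda^\theta\,Y(n-e_\lambda)^{-\kappa},
\end{equation*}
and $b_\lambda=0$ if $n_\lambda=0$. Because $Z\le Y(n-e_\lambda)\le Z+c/\theta$,
\begin{equation}\label{eq:b}
e^{-c}\,Z\,(z_\lambda/Z)^\theta\le b_\lambda\le Z\,(z_\lambda/Z)^\theta .
\end{equation}
So the most crowded label always empties at full speed, however wrong the bias may be. This observation underlies the next two lemmas, proved in Appendices~\ref{app:conf} and~\ref{app:gap}.

\begin{lemma}\label{lem:conf}
Under~\eqref{eq:c}, every function $G$ of the occupation numbers satisfies
\begin{equation}\label{eq:hardy}
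\E\big[\1_{d\ge\eta}\,G^2\big]\le\frac\eps\theta\,\B(G)+\eps\,\E G^2 .
\end{equation}
Moreover,
\begin{equation}\label{eq:tail}
\E\big[\1_{d\ge\eta}\,e^{2d}\big]\le\eps^2/J .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:gap}
Under~\eqref{eq:c}, every function $F$ of the occupation numbers satisfies $\Var F\le(1+C\eps)\B(F)/\theta$.
\end{lemma}

Part (c) of the theorem follows from~\eqref{eq:tail}. Indeed $\theta\ln(n_\mu/n_\lambda)-A(\lambda)+A(\mu)=\theta\ln(z_\mu/z_\lambda)$, whose absolute value is at most $2\eta$ when $d<\eta$. The same tail bound gives
\begin{equation}\label{eq:mom1}
\E z_\lambda\ge1-C\eps,\qquad \E z_\lambda^p\le1+C\eps\quad(0\le p\le2\theta).
\end{equation}
We shall also need
\begin{equation}\label{eq:mom2}
\sum_mP^-(m)\ge1,\qquad \sum_mP^-(m)\max_\lambda y_\lambda^{\pm\kappa}\le1+C\eps .
\end{equation}
By~\eqref{eq:shift}, the first sum equals $\E z_\lambda^\theta$ for every $\lambda$. It therefore equals $\E\sum_\lambda w_\lambda z_\lambda^\theta$, which is at least $1$ by Jensen's inequality. For the second sum, choose for each $m$ a maximizing label $\lambda$ and put $n=m+e_\lambda$. The terms with $d(n)<\eta$ are at most $(1+C\eps)P^-(m)$, and they add up to at most $1+C\eps$ by~\eqref{eq:mom1}. Each remaining term equals $P(n)z_\lambda^{\theta\pm\kappa}\le P(n)e^{2d(n)}$, and each $n$ occurs at most $J$ times. By~\eqref{eq:tail}, these terms add up to at most $\eps^2$.

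\subsection{Lower bound on the relaxation rate}

By~\eqref{eq:DK} and the definition of $\gamma_\theta$, we have $\D^K(f)\ge\gamma_\theta(w)\,\mathcal C(f)$, where
\begin{equation*}
\mathcal C(f)=K\sum_mP^-(m)\,Y^{-\kappa}\,\E_m\V_\theta(f_x).
\end{equation*}
The dynamics has now disappeared. We prove that $\Var f\le(1+C\eps)\mathcal C(f)$ for every permutation-invariant $f\in L^2(\nu)$.

The conditional mean and standard deviation of $f$ given the labels depend only on $n$. Call them $F(n)$ and $g(n)$. The law of total variance reads
\begin{equation}\label{eq:total}
\Var f=\Var F+\E g^2 .
\end{equation}
Let $\mathcal I(f)$ be the part of $\mathcal C(f)$ that comes from the first term of $\V_\theta$. Since $\E_m\overline{f_x}(\lambda)=F(m+e_\lambda)$ and $\Var_w$ is convex,
\begin{equation}\label{eq:C1}
\mathcal C(f)\ge\mathcal I(f)+\B(F)/\theta .
\end{equation}

A second bound controls the variations of $g$. We have
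\begin{equation*}
\theta\V_\theta(f_x)\ge\Var_{p_w}f_x=\frac12\sum_{\lambda,\mu}w_\lambda w_\mu\iint\big(f_x(\lambda,q)-f_x(\mu,q')\big)^2\pi_\lambda(q)\pi_\mu(q')\,dq\,dq' .
\end{equation*}
When $x$ is drawn as in $\E_m$, the two random variables in the square have standard deviations $g(m+e_\lambda)$ and $g(m+e_\mu)$. Their mean square difference is at least $(g(m+e_\lambda)-g(m+e_\mu))^2$. Hence
\begin{equation}\label{eq:C2}
\mathcal C(f)\ge\B(g)/\theta .
\end{equation}

Next, let $\Var_{q_i}$ denote the variance over $q_i$ with everything else fixed. By~\eqref{eq:joint},
\begin{equation*}
\mathcal I(f)=\sum_i\E\Big[\frac{b_{\lambda_i}(n)}{z_{\lambda_i}}\Var_{q_i}f\Big].
\end{equation*}
On $\{d<\eta\}$, inequality~\eqref{eq:b} gives $b_\lambda/z_\lambda\ge e^{-c}(1-\eta/\theta)^{\theta}\ge1-2\eta$. Given the labels, the configurations are independent, so the Efron--Stein inequality\cite{efron} gives $g^2\le\sum_i\E[\Var_{q_i}f\mid\lambda_1,\dots,\lambda_K]$. It follows that
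\begin{equation*}
\mathcal I(f)\ge(1-2\eta)\,\E\big[\1_{d<\eta}\,g^2\big].
\end{equation*}
On the complementary event, we apply~\eqref{eq:hardy} to $g$ and use~\eqref{eq:C2}. This yields
\begin{equation*}
(1-\eps)\,\E g^2\le\frac{\mathcal I(f)}{1-2\eta}+\eps\,\mathcal C(f).
\end{equation*}
Combining this with Lemma~\ref{lem:gap}, \eqref{eq:total} and~\eqref{eq:C1}, we obtain
\begin{equation*}
\Var f\le(1+C\eps)\big(\mathcal I(f)+\B(F)/\theta\big)+C\eps\,\mathcal C(f)\le(1+C\eps)\,\mathcal C(f).
\end{equation*}
This is the lower bound in (a).

\subsection{Upper bound on the relaxation rate}

Take $f=\sum_i\varphi(x_i)$. Then $f_x$ differs from $\varphi$ by a constant. The equality in~\eqref{eq:DK}, together with~\eqref{eq:mono} and~\eqref{eq:mom2}, gives
\begin{equation}\label{eq:up1}
\D^K(f)\le(1+C\eps)K\D_w(\varphi).
\end{equation}
Put $v_\lambda=\bar\varphi(\lambda)-\sum_\mu w_\mu\bar\varphi(\mu)$ and $|v|^2=\sum_\lambda w_\lambda v_\lambda^2=\Var_w\bar\varphi$. Then
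\begin{equation}\label{eq:up2}
\Var f=\sum_\lambda\E n_\lambda\,\Var_{\pi_\lambda}\varphi+\Var(v\cdot n).
\end{equation}
To bound the last term, let $\Xi=\sum_\lambda v_\lambda N_\lambda z_\lambda^\theta$. By~\eqref{eq:shift},
\begin{equation*}
\E[\Xi\,G]=K\sum_mP^-(m)\sum_\lambda w_\lambda v_\lambda G(m+e_\lambda).
\end{equation*}
Recall that $\sum_\lambda w_\lambda v_\lambda=0$. Taking $G=1$ gives $\E\,\Xi=0$. Taking $G=v\cdot n$ gives $\E[\Xi\,v\cdot n]\ge K|v|^2$. Finally, $N_\lambda z_\lambda^\theta$ increases by at most $\theta y_\lambda^\kappa$ when $m_\lambda$ increases by one. Taking $G=\Xi$ and using~\eqref{eq:mom2} therefore gives $\E\,\Xi^2\le(1+C\eps)K\theta|v|^2$. By the Cauchy--Schwarz inequality,
\begin{equation*}
\Var(v\cdot n)\ge(1-C\eps)K|v|^2/\theta .
\end{equation*}
With~\eqref{eq:mom1} and~\eqref{eq:up2}, this shows that $\Var f\ge(1-C\eps)K\V_\theta(\varphi)$. Dividing~\eqref{eq:up1} by this bound and optimizing over $\varphi$ completes the proof of (a).

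\subsection{Variance of the estimators}

The weight $n_\lambda^\kappa=(N_\lambda y_\lambda)^\kappa$ in~\eqref{eq:T} cancels the factor $y_\lambda^{-\kappa}$ in~\eqref{eq:joint}. Since $w_\lambda N_\lambda^\kappa$ is proportional to $e^{-A(\lambda)}$, we obtain
\begin{equation*}
\E[\Phi f]=\frac{\sum_mP^-(m)\,\E_m\ell(f_x)}{\sum_mP^-(m)} .
\end{equation*}
Assume that $\sigma^2(w)<\infty$, so that $\ell(f_x)^2\le\frac12\sigma^2(w)\D_w(f_x)$. The denominator above is at least $1$. The Cauchy--Schwarz inequality, \eqref{eq:DK} and~\eqref{eq:mom2} give
\begin{align*}
\E[\Phi f]^2&\le\frac{\sigma^2(w)}2\Big(\sum_mP^-(m)Y^\kappa\Big)\Big(\sum_mP^-(m)Y^{-\kappa}\,\E_m\D_w(f_x)\Big)\\
&\le(1+C\eps)\,\frac{\sigma^2(w)}2\,\frac{\D^K(f)}K .
\end{align*}
This proves (b) and completes the proof of Theorem~\ref{thm:main}. \hfill$\square$

\section{Assessment of the gain and of the cost}
\label{sec:assessment}

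\subsection{Relaxation rate and initial transient}

Whenever $\gamma_1(u)>0$, Eq.~\eqref{eq:gammas} shows that $\gamma_\theta(u)$ tends to $\gamma_\infty(u)$ as $\theta$ grows. The random walk along $\Lambda$, which slows down a frozen simulation, then no longer limits the replicas.

The one-dimensional model of Ref.~\onlinecite{at} illustrates this. It has $U(\lambda,q)=\omega(q^2-2\lambda q)$, with $\Lambda$ a regular grid of $[0,1]$ containing both endpoints. Use the conditioned dynamics with $\En_\lambda(\varphi)=\pi_\lambda(\varphi'^2)$. Each $\pi_\lambda$ is Gaussian with variance $1/(2\omega)$, so $\gamma_\infty(u)\ge2\omega$. The gap $\gamma_1(u)$ of the finite Gaussian mixture is positive, and the test function $\varphi=q$ shows that it is at most $12$. For $\theta$ and then $K$ large enough, $\Gamma\ge\omega$. The replicas thus relax at least $\omega/12$ times faster than the simulation that knows the exact free energy.

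The gap also bounds the initial transient. Start from arbitrary labels and independent configurations whose densities with respect to $\pi_{\lambda_i}$ are at most $e^H$. By~\eqref{eq:P}, $P(n)$ is at least the $\theta$th power of the multinomial probability, hence at least $(\min w)^{K\theta}$. The symmetrized initial law therefore has density at most $e^{KH}(\min w)^{-K\theta}$ with respect to $\nu$. The unordered system is within total variation distance $\delta$ of equilibrium after time
\begin{equation}\label{eq:burn}
\frac1\Gamma\Big[\frac K2\Big(H+\theta\ln\frac1{\min w}\Big)+\ln\frac1\delta\Big].
\end{equation}
Under the assumptions of Corollary~\ref{cor:flat}, with fixed $\eps<1/2$ and $\theta$, $K$ at their thresholds, this is polynomial in $J$, $R$, $H$ and $1/\gamma_1(u)$. Unlike the rate, it is not claimed to be sharp.

\subsection{Number of replicas}

Could a better interaction do with far fewer replicas? Let $W$ be any nonzero, nonnegative function of occupation numbers with sum $K$, and consider samplers with equilibrium law
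\begin{equation*}
\nu_W\propto W(n)\prod_ie^{-U(x_i)} .
\end{equation*}
Each configuration evolves with the form $\En_{\lambda_i}$. The labels may be updated by any reversible mechanism that leaves the configurations in place, at any rate and any number at a time. Replica exchange corresponds to a function $W$ supported on a single vector.

On permutation-invariant functions of the configurations, all these samplers have the Dirichlet form $\sum_i\E\,\En_{\lambda_i}(f)$, where $\En_{\lambda_i}$ acts on $q_i$. Let $\Gamma_W$ be the gap of this form on such functions. It is the gap of the conditioned dynamics, and it bounds from above the gap of every sampler in the class. In this subsection, expectations refer to $\nu_W$ and $\gamma_1(u)$ refers to $\rho=\infty$.

\begin{theorem}\label{thm:lower}
Fix $J\ge2$, $R>0$, $B\ge1$ and $W$. Suppose that for every system with finite $\mathcal Q$ and $A\in[0,R]^\Lambda$,
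\begin{equation}\label{eq:hyp}
\frac K{BJ}\le\E n_\lambda\le\big(\E n_\lambda^2\big)^{1/2}\le\frac{BK}J\quad\text{for all }\lambda,\qquad\text{and}\qquad\Gamma_W\ge\frac{\gamma_1(u)}B .
\end{equation}
Then $K\ge JR/(256B^7)$.
\end{theorem}

By Corollary~\ref{cor:flat} and~\eqref{eq:mom1}, the interaction~\eqref{eq:nu} satisfies~\eqref{eq:hyp} with a universal $B$ and $K=O(JR\ln J)$ when $R\ge1$. The two bounds agree up to the factor $\ln J$.

\begin{proof}
Write $\Lambda=\{0,\dots,J-1\}$, fix $A\in[0,R]^\Lambda$ and let $0<\delta\le1/J$. A configuration consists of a sign $\tau=\pm1$ and a site in $\{\mathsf c,\mathsf h,\mathsf b\}$. Under every $\pi_\lambda$, the sign is uniform and independent of the site. The site is distributed as follows:
\begin{itemize}
\item under $\pi_0$, it is $\mathsf c$ with probability $1-\delta$ and $\mathsf h$ otherwise;
\item under $\pi_1$, it is $\mathsf b$ with probability $1-\delta$ and $\mathsf h$ otherwise;
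\item under the other $\pi_\lambda$, it is $\mathsf b$.
\end{itemize}
Set $U=A(\lambda)-\ln\pi_\lambda$. At rate one, a replica with label $0$ redraws its site and keeps its sign. A replica with any other label redraws its whole configuration.

\emph{The exactly biased simulation.} Let $\varphi$ depend on the configuration alone, put $t=\pi_1(\varphi)$, and let $\langle\cdot\rangle$ average over the sign. Then
\begin{equation*}
\En_0(\varphi)=\delta(1-\delta)\big\langle(\varphi_{\mathsf c}-\varphi_{\mathsf h})^2\big\rangle,\qquad
\En_1(\varphi)=\pi_1\big((\varphi-t)^2\big)\ge\delta\big\langle(\varphi_{\mathsf h}-t)^2\big\rangle .
\end{equation*}
Hence $\pi_0((\varphi-t)^2)\le4\En_0/\delta+2\En_1/\delta$, while $\pi_\lambda((\varphi-t)^2)\le2\En_1$ for $\lambda\ge1$. Summing over $\lambda$ and using $J\le1/\delta$ gives $\gamma_1(u)\ge\delta/4$.

\emph{The replicas.} The law of the labels does not depend on $\delta$. Let $k_*$ be an integer nearest to $\E n_0$, and let $k$ be the number of replicas at site $\mathsf c$. Use the test function
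\begin{equation*}
f=\sum_{i\text{ at }\mathsf c}\tau_i+\1_{k=k_*-1}\sum_{i\text{ at }\mathsf h}\tau_i .
\end{equation*}
Let $\delta\to0$ with everything else fixed. Then $\Var f=\E n_0+O(\delta)$. Apart from transitions of total flux $O(\delta^2)$, the function $f$ changes only in transitions between a state with $\mathsf h$ empty and a state with one replica at $\mathsf h$.

When $\mathsf h$ is empty, $k=n_0$, and each replica with label $0$ or $1$ enters $\mathsf h$ at rate $\delta$. An entry with label $0$ changes $f$, by one unit, only if $n_0\neq k_*$. An entry with label $1$ does so only if $n_0=k_*-1$. By reversibility, the Dirichlet form of $f$ is at most
\begin{equation*}
\delta\,\E\big[(n_0+n_1)\1_{n_0\neq k_*}\big]+O(\delta^2).
\end{equation*}
The moment bounds in~\eqref{eq:hyp} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:slow}
\Gamma_W\le2B^2\delta\,\Prob(n_0\ne k_*)^{1/2}+O(\delta^2).
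\end{equation}
Since $\Gamma_W\ge\delta/(4B)$, we get $\Prob(n_0\neq k_*)\ge1/(64B^6)$. On this event $|n_0-\E n_0|\ge1/2$. Therefore $\Var n_0\ge1/(256B^6)$ for every $A\in[0,R]^\Lambda$.

\emph{Varying the free energy.} The law of $n$ depends on $A$ only through the factor $e^{-A\cdot n}$, so $\partial\,\E n_0/\partial A(0)=-\Var n_0$. Integrating over $A(0)\in[0,R]$ gives $R/(256B^6)\le BK/J$.
\end{proof}

For replica exchange with $n_0\ge1$, the number $n_0$ is constant and the same test function gives $\Gamma_W=O(\delta^2)$, whereas $\gamma_1(u)\ge\delta/4$. For any fixed number of replicas, its loss is therefore unbounded over systems, even with infinitely fast swaps.

\section{Summary and conclusion}

For reversible dynamics and finitely many values of the external parameter, the learning of a biasing potential can be replaced by a repulsion between replicas. With $O(JR\ln J)$ replicas at fixed accuracy, the following statements hold.
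\begin{itemize}
\item[(a)] The subensembles are sampled exactly, and one equilibrium snapshot determines all free energy differences to that accuracy with high probability.
\item[(b)] Up to a factor close to one, the spectral gap is no smaller and the asymptotic variances are no larger than with the exact bias.
\item[(c)] The gap is given by~\eqref{eq:V}, that is, by the law of total variance with the variance between subensembles divided by $\theta$.
\item[(d)] No interaction through occupation numbers keeps a nearly flat histogram and matches the ideal gap on all systems with fewer than order $JR$ replicas.
\end{itemize}

The numerical constants are far from optimal, and we do not know whether the factor $\ln J$ is needed. The transient bound~\eqref{eq:burn} can probably be improved. Underdamped Langevin dynamics is not reversible and is not covered by the present proofs.

\appendix

\section{Confinement of the occupation numbers}
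\label{app:conf}

\begin{proof}[Proof of Lemma~\ref{lem:conf}]
Let $L$ be the generator associated with~\eqref{eq:B}. Put $t=360\,\eps^{-3}\ln J$ and $\delta=\eta/36$. Then~\eqref{eq:c} and $J\ge2$ imply
\begin{equation}\label{eq:params}
c\le\delta,\qquad16tc\le\delta,\qquad e^{-t\delta}=J^{-10/\eps}\le\frac{\eta}{96J^2}.
\end{equation}
Define
\begin{equation*}
S_{\lambda\mu}=\exp\big[t\theta(z_\lambda-z_\mu)\big],\qquad S=\sum_{\lambda,\mu}S_{\lambda\mu}.
\end{equation*}

\emph{Drift of one term.} A jump from label $\alpha$ to label $\beta$ has rate $N_\alpha b_\alpha w_\beta$. It changes $\theta(z_\lambda-z_\mu)$ by
\begin{equation*}
\Delta=\frac\theta{N_\lambda}(\1_{\beta=\lambda}-\1_{\alpha=\lambda})-\frac\theta{N_\mu}(\1_{\beta=\mu}-\1_{\alpha=\mu}),\qquad|\Delta|\le2c .
\end{equation*}
The total rates of jumps into and out of $\lambda$, self-jumps included, are $N_\lambda\bar b$ and $N_\lambda b_\lambda$, where $\bar b=\sum_\alpha w_\alpha b_\alpha$. By~\eqref{eq:b}, all the $b_\alpha$ are at most $Z$. Summing against the rates gives
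\begin{equation*}
\sum\text{rate}\cdot\Delta=-\theta(b_\lambda-b_\mu),\qquad\sum\text{rate}\cdot\Delta^2\le16\,\theta cZ .
\end{equation*}
Since $|t\Delta|\le1$, we have $e^{t\Delta}-1\le t\Delta+t^2\Delta^2$, and so
\begin{equation}\label{eq:drift1}
\frac{LS_{\lambda\mu}}{S_{\lambda\mu}}\le\theta tZ\Big(-\frac{b_\lambda-b_\mu}Z+\delta\Big)\le2\theta tZ .
\end{equation}

\emph{Drift of the sum.} Suppose that $d\ge\eta/2$. Call $(\lambda,\mu)$ a leading pair if $\theta(z_\lambda-z_\mu)\ge d-\delta$. For such a pair, $z_\lambda\ge Z-\delta/\theta$, so~\eqref{eq:b} and $Z\ge1$ give
\begin{equation*}
b_\lambda/Z\ge e^{-c}(1-\delta/\theta)^\theta\ge1-2\delta .
\end{equation*}
Also $z_\mu\le\min z+\delta/\theta$ and $Z=\min z+d/\theta$, with $\min z\le1$ and $d\ge\delta$. Hence
\begin{equation*}
\frac{b_\mu}Z\le\Big(\frac{1+\delta/\theta}{1+d/\theta}\Big)^\theta\le\frac{e^\delta}{1+\eta/2}\le1-\frac\eta3+2\delta .
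\end{equation*}
For a leading pair, the bracket in~\eqref{eq:drift1} is thus at most $-\eta/3+5\delta\le-\eta/6$.

Let $S'$ be the sum of $S_{\lambda\mu}$ over leading pairs. Then $S'\ge e^{td}$, and~\eqref{eq:params} gives $S-S'\le J^2e^{t(d-\delta)}\le\eta S'/96$. Therefore
\begin{equation}\label{eq:drift2}
LS\le\theta tZ\Big(-\frac\eta6+\frac\eta{48}\Big)S'\le-\frac{\theta t\eta}8\,S\qquad\text{if }d\ge\eta/2 .
\end{equation}
If $d<\eta/2$, then $Z\le3/2$, and~\eqref{eq:drift1} gives
\begin{equation}\label{eq:drift3}
LS\le3\theta tJ^2e^{t\eta/2}.
\end{equation}

\emph{Proof of~\eqref{eq:hardy}.} Let $V=e^{t\eta}+S$. When $d\ge\eta$, we have $S\ge V/2$. By~\eqref{eq:drift2} and~\eqref{eq:drift3},
\begin{equation*}
-\frac{LV}V\ge\frac{\theta t\eta}{16}\,\1_{d\ge\eta}-3\theta tJ^2e^{-t\eta/2}.
\end{equation*}
For any positive $V$, reversibility gives $\E[-G^2LV/V]\le\B(G)$. This follows by summing the elementary inequality $(V-V')(G^2/V-G'^2/V')\le(G-G')^2$ over all transitions. Consequently
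\begin{equation*}
\E\big[\1_{d\ge\eta}G^2\big]\le\frac{16}{\theta t\eta}\,\B(G)+\frac{48J^2e^{-t\eta/2}}\eta\,\E G^2 .
\end{equation*}
Here $16/(t\eta)\le\eps$. By~\eqref{eq:params}, $e^{-t\eta/2}\le(\eta/96J^2)^{18}$, so the last coefficient is also at most $\eps$.

\emph{Proof of~\eqref{eq:tail}.} Since $\E\,LS=0$, Eqs.~\eqref{eq:drift2} and~\eqref{eq:drift3} give $\E[\1_{d\ge\eta}e^{td}]\le24J^2e^{t\eta/2}/\eta$. On $\{d\ge\eta\}$, we have $e^{2d}\le e^{td}e^{-(t-2)\eta}$. Hence
\begin{equation*}
\E\big[\1_{d\ge\eta}e^{2d}\big]\le\frac{24e^{2\eta}J^2}\eta\Big(\frac\eta{96J^2}\Big)^{18}\le\frac\eta J .\qedhere
\end{equation*}
\end{proof}

\section{Spectral gap of the occupation numbers}
\label{app:gap}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Let $\mathsf X$ be the set of occupation numbers with sum $K$ such that
\begin{equation*}
1-\eta/\theta\le z_\lambda\le1+\eps/\theta\qquad\text{for all }\lambda .
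\end{equation*}
Write these constraints as $k^-_\lambda\le n_\lambda\le k^+_\lambda$, with $k^-_\lambda=\lceil N_\lambda(1-\eta/\theta)\rceil$ and $k^+_\lambda=\lfloor N_\lambda(1+\eps/\theta)\rfloor$. The set $\mathsf X$ contains $\{d<\eta\}$, which is nonempty by~\eqref{eq:tail}. It is connected by single-particle moves.

The box is deliberately asymmetric. Because $\sum_\lambda w_\lambda(z_\lambda-1)=0$, few labels can be at the upper bound. Precisely, $n_\mu=k_\mu^+$ implies $z_\mu-1\ge(\eps-c)/\theta$, so that for $n\in\mathsf X$
\begin{equation}\label{eq:sat}
\sum_{\mu:\,n_\mu=k^+_\mu}w_\mu\le\frac\eta{\eps-c}\le2\eps .
\end{equation}

\emph{An auxiliary chain.} Put $r_\lambda(k)=N_\lambda(k/N_\lambda)^\theta$ for $k>k^-_\lambda$, and $r_\lambda(k^-_\lambda)=0$. By convexity,
\begin{equation}\label{eq:incr}
r_\lambda(k+1)-r_\lambda(k)\ge\theta(k/N_\lambda)^\kappa\ge\theta(1-\eta)\qquad(k\ge k_\lambda^-).
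\end{equation}
Let $L_0$ generate the chain on $\mathsf X$ that attempts the move from $n$ to $n-e_\lambda+e_\mu$ at rate $r_\lambda(n_\lambda)w_\mu$, and rejects it if it leaves $\mathsf X$. The $P$-flux between $m+e_\lambda$ and $m+e_\mu$, both in $\mathsf X$, is $KP^-(m)w_\lambda w_\mu$. The chain is thus reversible for $P$ restricted to $\mathsf X$.

\emph{Coupling.} Take two neighbors $\xi=m+e_\alpha$ and $\xi'=m+e_\beta$ in $\mathsf X$, with $\alpha\ne\beta$. Then $m_\lambda\ge k_\lambda^-$ for all $\lambda$. We couple their moves as follows.

First, both copies attempt the move from $\lambda$ to $\mu$ at the common rate $r_\lambda(m_\lambda)w_\mu$. If both accept or both reject, they remain neighbors. Otherwise $\mu\in\{\alpha,\beta\}$, say $\mu=\alpha$, and only $\xi'$ accepts. The difference between the copies then becomes $e_\beta-e_\lambda$, so they are neighbors or equal.

Second, $\xi$ attempts additional moves from $\alpha$ to $\mu$ at rate $[r_\alpha(m_\alpha+1)-r_\alpha(m_\alpha)]w_\mu$, and similarly $\xi'$ from $\beta$. Such a move leads to $m+e_\mu$ if $m_\mu<k_\mu^+$ and is rejected otherwise. It too leaves the copies neighbors or equal. By~\eqref{eq:incr}, the two additional moves can be made simultaneous at rate $\theta(1-\eta)w_\mu$, and they merge the copies whenever $m_\mu<k^+_\mu$. By~\eqref{eq:sat}, the total merging rate is at least
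\begin{equation*}
\gamma_*=\theta(1-\eta)(1-2\eps).
\end{equation*}

Let $G$ be a non-constant eigenfunction, $L_0G=-\gamma G$. Choose neighbors that maximize $G(\xi)-G(\xi')$, and call this maximum $M>0$. No coupled move increases the difference, and merging cancels it. Hence $-\gamma M=L_0G(\xi)-L_0G(\xi')\le-\gamma_*M$. The gap of $L_0$ is therefore at least $\gamma_*$.

\emph{Conclusion.} If $m+e_\lambda\in\mathsf X$ for some $\lambda$, then $Y(m)\le1+(\eps+c)/\theta$, so $Y^\kappa\le e^{2\eps}$. Let $G$ be $F$ minus its $P$-average over $\mathsf X$. Comparing the fluxes of $L_0$ with those of~\eqref{eq:B} gives
\begin{equation*}
\E\big[\1_{\mathsf X}G^2\big]\le\frac{e^{2\eps}}{\gamma_*}\,\B(F).
\end{equation*}
The complement of $\mathsf X$ lies in $\{d\ge\eta\}$. Adding~\eqref{eq:hardy}, we obtain
\begin{equation*}
(1-\eps)\,\E G^2\le\Big(\frac{e^{2\eps}}{\gamma_*}+\frac\eps\theta\Big)\B(F).
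\end{equation*}
Since $\Var F\le\E G^2$, the lemma follows.
\end{proof}

\end{document}
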